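# The Consistency and Inconsistency of PCS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Projection Congruent Subset (PCS) estimators of multivariate location and scatter are affine equivariant and have maximal breakdown point. We ask what they estimate when there are no outliers. At the bivariate normal distribution they are inconsistent, and no scale correction repairs them. At the normal distribution in every sufficiently high dimension they are strongly consistent, up to the usual scale factor. In every dimension $p\ge2$ they are inconsistent at some smooth, strictly unimodal elliptical distribution.

*Keywords:* consistency, robust estimation, random hyperplanes, symmetry breaking.

## 1. Introduction

A robust fit should resist outliers, and it should be right when there are none. Vakili and Schmitt (2014) proposed PCS, and Schmitt, Öllerer and Vakili (2014) addressed the first requirement by deriving its breakdown point. They compare the fit on a contaminated sample with the fit on the clean one. Whether the clean fit approaches the true parameters does not seem to have been examined.

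For older estimators the answer is known. Under regularity conditions, S-estimators (Davies, 1987) and the minimum covariance determinant (MCD; Butler, Davies and Jhun, 1993) are consistent at elliptical distributions with strictly decreasing radial density. The inconsistency found by Hawkins and Olive (2002) concerns resampling algorithms, whereas we study the exact optimum.

Equivariance can make consistency look automatic, since a unique optimum at a spherical distribution must be spherical. In PCS, however, each subset generates the hyperplanes by which it is judged, and an elongated subset generates hyperplanes that fit it well. We show that this feedback destroys consistency at the bivariate normal model (Theorem 1). At the normal model in high dimension it is too weak to do so (Theorem 2). In no dimension does PCS have the general consistency property of the MCD (Theorem 3).

Theorem 2 requires control of a hyperplane through random points. Nguyen and Vu (2016) studied its normal vector when all coordinates are independent. Here the points come from an arbitrary half of a normal distribution, so their coordinates are dependent and a different argument is needed.

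Section 2 gives the criterion and its population version. Section 3 reduces consistency to a variational problem. Sections 4 to 6 prove the three theorems.

## 2. The PCS criterion

Let $x_1,\dots,x_n\in\mathbb R^p$ be in general position, with $p\ge2$ and $h=\lceil(n+p+1)/2\rceil$. We write $(u,t)$, with $|u|=1$, for the hyperplane $\{x:u'x=t\}$. For an $h$-subset $H$, put $N_H(u,t)=\operatorname{ave}_{i\in H}(u'x_i-t)^2$. Its incongruence index is
$$I(H)=\operatorname*{ave}_{(u,t)}\ \log\frac{N_H(u,t)}{\min_{|H'|=h}N_{H'}(u,t)},\tag{2.1}$$
where the average runs over the hyperplanes through $p$ members of $H$. The PCS estimators $(T_n,S_n)$ are the mean and covariance of the subset with smallest index. Ties are broken by the labels of the observations.

Now let $P$ be a spherical distribution with a density and finite second moments. As in the treatment of the MCD by Cator and Lopuhaä (2012), we replace subsets by the set $\mathcal Q=\mathcal Q(P)$ of probability measures $Q\le2P$. Define
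$$N_Q(u,t)=\int(u'x-t)^2\,dQ,\qquad L(t)=\min_{Q\in\mathcal Q}N_Q(u,t),\qquad I(Q)=E_Q\log\frac{N_Q(u,t)}{L(t)}.\tag{2.2}$$
Here $E_Q$ averages over the hyperplane through $p$ independent points from $Q$, with the common sign of $(u,t)$ chosen at random.

### 2.1. Illustrative example

Take the uniform distribution on a disc and apply the area-preserving map $A=\operatorname{diag}(e^\epsilon,e^{-\epsilon})$. Distances to a line with unit direction $w$ are divided by $|Aw|$. Hence $E_Q\log N_Q$ changes by
$$-\frac1{2\pi}\int_0^{2\pi}\log(e^{2\epsilon}\cos^2\phi+e^{-2\epsilon}\sin^2\phi)\,d\phi=-2\log\cosh\epsilon .$$
Among ellipses of equal area, the numerator of the criterion therefore ranks the disc last. A decreasing density works in the opposite direction, because an elongated set needs more area to hold half of the mass. Consistency depends on which effect is stronger.

## 3. Consistency and symmetry breaking

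The observations are now independent draws from $P$. By affine equivariance, statements about spherical distributions carry over to elliptical ones.

**Definition 1.** PCS *breaks the symmetry* of $P$ if there is a constant $c>0$ such that, almost surely,
$$\liminf_{n\to\infty}\Big(|T_n|+\log\frac{\lambda_{\max}(S_n)}{\lambda_{\min}(S_n)}\Big)\ge c .$$

In that case PCS is inconsistent for location and shape jointly. Moreover, $(T_n,S_n)$ has no constant limit in probability: its law is rotation invariant, so such a limit would have the form $(0,v\,\mathrm{Id})$.

**Lemma 1.** *The pairs (mean, covariance) of the minimizers of $I$ on $\mathcal Q$ form a nonempty compact set, and the covariances are positive definite. Almost surely, the distance from $(T_n,S_n)$ to this set tends to zero.*

*Proof.* The set $\mathcal Q$ is weakly compact, and $|x|^2$ is uniformly integrable over it. The second moment matrices of $(1,x)$ under its members thus form a compact set of positive definite matrices. So $N_Q$ and $L$ lie between two positive multiples of $1+t^2$. The integrand in (2.2) is bounded, is an almost everywhere continuous function of the $p$ points, and depends continuously on the moment matrix in the supremum norm. Hence $I$ is continuous, which gives the first assertion.

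Almost surely, the empirical measure converges to $P$ weakly and in second moments. Since $h/n\to1/2$, any sequence of empirical measures of $h$-subsets has a subsequence converging, in the same sense, to a member of $\mathcal Q$. Conversely, every $Q\in\mathcal Q$ is the limit of such a sequence. To see this, partition space into finitely many dyadic cubes and a remainder, take $hQ(C)+o(n)$ observations from each cell $C$, and refine the partition slowly.

It follows that the set of moment matrices of $h$-subsets converges in Hausdorff distance. The denominator in (2.1), divided by $L(t)$, then tends to one uniformly. Only a fraction $O(1/n)$ of $p$-tuples repeat an index, so $I(H_n)\to I(Q)$ whenever the empirical measure of $H_n$ tends to $Q$. Every limit of optimal subsets therefore minimizes $I$. ∎

Call $Q$ *round* if it has mean zero and covariance $v\,\mathrm{Id}$. By Lemma 1, PCS breaks the symmetry of $P$ whenever no minimizer of $I$ is round. For round $Q$,
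$$N_Q=v+t^2\qquad\text{and}\qquad E_Qt^2\le v,\tag{3.1}$$
the latter because the hyperplane contains the centroid of its $p$ points.

We will use the affine Blaschke–Petkantschin formula (Schneider and Weil, 2008, Section 7.2). If $Q$ has density $q$, then the density of $(u,t)$ is proportional to the integral of $\operatorname{vol}(x_1,\dots,x_p)\prod_iq(x_i)$ over $p$-tuples in the hyperplane, where $\operatorname{vol}$ is the volume of their simplex.

In the rest of this section and in Sections 4 and 5, $P$ is standard normal. We write $Q_0$ for the restriction of $2P$ to the central ball of probability $1/2$, $r$ for the radius of that ball, $\sigma^2\mathrm{Id}$ for the covariance of $Q_0$, and $E_0$ for $E_{Q_0}$. With $z_*=\Phi^{-1}(3/4)$, put
$$L_0=L(0)=1-4z_*\varphi(z_*)=0.142651\ldots,\qquad\kappa(t)=t^2-\log\big(L(t)/L_0\big).$$
The following bounds are proved in Appendix 1.

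**Lemma 2.** *For $t\neq0$:*

*(a) $0\le\kappa(t)\le t^2-\log(1+t^2)$;*

*(b) $\kappa(t)\le0.087+\frac32(t^2-1)_+^2/t^2$;*

*(c) $L(t)\le1-2\sqrt{2/\pi}\,|t|+t^2$.*

## 4. Inconsistency of PCS at the bivariate normal

We show that $Q_0$ is the best round measure, and then that a deformation of it is better still. Put $b=\log2$, so that $r^2=2b$ and $\sigma^2=1-b$. Under $2P$, the variable $s(x)=(|x|^2-r^2)/2$ has density $e^{-s}$ on $[-b,\infty)$. For round $Q$,
$$I(Q)=\log(v/L_0)+E_Q\,g_v(t),\qquad g_v(t)=\log(1+t^2/v)-t^2+\kappa(t).$$
Appendix 2 shows that, for $\sigma^2\le v\le0.45$,
$$g_v(t)\le0.61\quad\text{if }|t|\le r,\tag{4.1}$$
$$g_v(t_1)-g_v(t_2)\le0.35\quad\text{if }|t_1|\le|t_2|\le r,\tag{4.2}$$
$$g_v(t)\ge-0.2\,(t^2-r^2)_+\quad\text{for all }t.\tag{4.3}$$

The first lemma describes random lines. Let $q_0$ be the density of $Q_0$ and $k$ its one-dimensional marginal density.

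**Lemma 3.** *(a) Join a fixed $x\ne0$ to a point drawn from $Q_0$. If $|x|\ge r$, the offset $t$ of the line has density $k$. If $|x|<r$, its law arises from $k$ by moving the mass outside $(-|x|,|x|)$ into that interval. The mass moved is at most $|s(x)|/b$, and is $O(|s(x)|^{3/2})$.*

*(b) Both under $k$ and under $E_0$, $|t|$ becomes stochastically larger if $Q_0$ is replaced by the uniform distribution on the same disc. With $t=r\cos\psi$, the two resulting densities of $\psi\in[0,\pi]$ are*
$$\tfrac1\pi(1-\cos2\psi)\qquad\text{and}\qquad\tfrac1\pi\big(1-\tfrac43\cos2\psi+\tfrac13\cos4\psi\big).$$

*Proof.* (a) For $|t|<|x|$ put $a=(|x|^2-t^2)^{1/2}$. Polar coordinates about $x$ and symmetry in $y$ give the density
$$\frac1a\int|y-a|\,q_0(t,y)\,dy=\int\max(1,|y|/a)\,q_0(t,y)\,dy.$$
This is at least $k(t)$, with equality if $|x|\ge r$. The mass moved is that of two circular segments, so it is $O(|s|^{3/2})$. It is also at most $e^{|s|}-1\le|s|/b$.

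(b) Now put $a=(r^2-t^2)^{1/2}$. The two densities of $t$ are proportional to
$$a\int_{-1}^1q_0(t,aw)\,dw\qquad\text{and}\qquad a^3\iint_{[-1,1]^2}|w_1-w_2|\,q_0(t,aw_1)q_0(t,aw_2)\,dw.$$
Since $t^2+a^2w^2$ increases with $|t|$, both integrals decrease with $|t|$. For the uniform distribution they are constant, which gives densities proportional to $\sin^2\psi$ and $\sin^4\psi$. ∎

With $\lambda_v=(\sqrt{v+r^2}-\sqrt v)/(\sqrt{v+r^2}+\sqrt v)$, we have the Fourier series
$$\log(v+r^2\cos^2\psi)=2\log\frac{\sqrt v+\sqrt{v+r^2}}2-2\sum_{j\ge1}\frac{(-\lambda_v)^j}{j}\cos2j\psi.\tag{4.4}$$
Its mean under the second density in Lemma 3(b) is the concave function
$$F(v)=2\log\frac{\sqrt v+\sqrt{v+r^2}}2-\frac43\lambda_v-\frac16\lambda_v^2.$$
To four decimals, $F(\sigma^2)=-0.7145$, $F(0.45)=-0.4436$ and $F(1)=0.1887$.

**Lemma 4.** *Every round $Q\in\mathcal Q$ satisfies $I(Q)\ge I(Q_0)$.*

*Proof.* We have $\sigma^2\le v\le2$. Suppose first that $v\ge0.45$. By (4.3), (3.1) and Jensen's inequality,
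$$\begin{aligned}I(Q)+\log L_0&=\log0.45+E_Qg_{0.45}+E_Q\log\frac{v+t^2}{0.45+t^2}\\&\ge\log0.45-0.2v+\log\frac{2v}{v+0.45}.\end{aligned}$$
The last term is at least $(v-0.45)/(2v)\ge0.2(v-0.45)$, so the sum exceeds $-0.889$. On the other hand, Lemmas 2(a) and 3(b) give
$$I(Q_0)+\log L_0\le E_0\log\frac{\sigma^2+t^2}{1+t^2}\le F(\sigma^2)-F(1)<-0.903 .$$

Suppose now that $v=\sigma^2+\tau\le0.45$. Write $\Delta=Q-Q_0=\Delta_+-\Delta_-$. The positive measures $\Delta_+$ and $\Delta_-$ lie outside and inside the disc, and have a common mass $m$. With $\tau_\pm=\int|s|\,d\Delta_\pm$, we have $\tau=\tau_++\tau_-$. Placing the mass as near the circle as possible shows that
$$\tau_\pm\ge(1\mp m)\log(1\mp m)\pm m.$$
Hence $\tau_+\ge m^2/2$, $\tau\ge m^2$ and $m\le0.38$.

Let $G_v(x)$ be the mean of $g_v$ over the line of Lemma 3(a). Then
$$I(Q)-I(Q_0)=E_0\log\frac{v+t^2}{\sigma^2+t^2}+2\int G_v\,d\Delta+\iint g_v\,d\Delta\,d\Delta .$$
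The first term is at least $F(v)-F(\sigma^2)\ge1.89\tau$, by Lemma 3(b) and concavity.

For the second term, Lemma 3(a) and (4.2) show that $G_v$ is constant outside the disc, and exceeds this constant by at most $0.35|s|/b$ inside. So this term is at least $-1.01\tau_-$.

For the third term, a line through a point of the disc has $0\le g_v\le0.61$. A line through two outside points $x_1,x_2$ has $g_v\ge-0.4s(x_1)$. So this term is at least $-1.22m^2-0.16\tau_+$. Altogether,
$$I(Q)-I(Q_0)\ge0.88\tau+0.85\tau_+-1.22m^2\ge0.085\,m^2.\qquad∎$$

**Lemma 5.** *$Q_0$ does not minimize $I$.*

*Proof.* Let $\theta$ be the polar angle of $x$. Let $Q_\delta$ be the restriction of $2P$ to $\{s\le-\log(1-\delta\cos2\theta)\}$. Then $\Delta=Q_\delta-Q_0$ lies within $O(\delta)$ of the circle and has angular density $\delta\cos2\theta/(2\pi)$. In particular, $Q_\delta\in\mathcal Q$.

Put $N=\sigma^2+t^2$, $g=g_{\sigma^2}$ and $u=(\cos\phi,\sin\phi)$. We have $N_{Q_\delta}=N+\tau+\beta\cos2\phi$, where
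$$\tau=\int s\,d\Delta=\frac{\delta^2}4+O(\delta^3),\qquad\beta=\int(b+s)\cos2\theta\,d\Delta=\frac{b\delta}2+O(\delta^2).$$
Uniformly in the line, therefore,
$$\log\frac{N_{Q_\delta}}L=\log\frac{\sigma^2}{L_0}+g+\frac{\tau+\beta\cos2\phi}N-\frac{\beta^2\cos^22\phi}{2N^2}+O(\delta^3).$$

We integrate this against $(Q_0+\Delta)^{\otimes2}$, using three observations.

- Under $Q_0\otimes Q_0$, the angle $\phi$ is uniform and independent of $t$.
- Against $2\Delta\otimes Q_0$, the function $g$ contributes $O(\delta^{5/2})$ by Lemma 3(a). It remains to integrate $\beta\cos2\phi/N$. A line through the point of the circle at angle $\theta$ has $\theta=\phi\pm\psi$, where $t=r\cos\psi$ has density $k$. Averaging over rotations turns $\cos2\theta\cos2\phi$ into $\frac12\cos2\psi$. Also, $N=1+b\cos2\psi$.
- For $\Delta\otimes\Delta$, two points of the circle have angles $\theta_{1,2}=\phi\pm\psi$ with $\psi$ uniform. The same averaging turns $\cos2\theta_1\cos2\theta_2$ into $\frac12\cos4\psi$.

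By dominated convergence, as $\delta\downarrow0$ the ratio $(I(Q_\delta)-I(Q_0))/\delta^2$ tends to
$$E_0\Big[\frac1{4N}-\frac{b^2}{16N^2}\Big]-\frac12\Big(\int\frac kN\,dt-1\Big)+\frac1{2\pi}\int_0^\pi g(r\cos\psi)\cos4\psi\,d\psi.\tag{4.5}$$

To bound the three terms, put $\lambda=\lambda_{\sigma^2}=0.4028\ldots$ and use
$$\frac1N=\frac{1+2\sum_{j\ge1}(-\lambda)^j\cos2j\psi}{\sqrt{1-b^2}}.$$
For two uniform points of the disc, the mean of $1/N$ is $(1+\frac43\lambda+\frac13\lambda^2)/\sqrt{1-b^2}<2.208$. Since $Q_0$ dominates $b$ times the uniform distribution,
$$E_0(1/N)\le2.208\,b^2+(1-b^2)/\sigma^2<2.755 .$$
The function $y/4-b^2y^2/16$ is concave, and increasing for $y\le4$. So the first term of (4.5) is below $0.461$.

By Lemma 3(b), $\int k/N\ge(1+\lambda)/\sqrt{1-b^2}>1.946$. So the second term, with its sign, is below $-0.473$.

Finally, $0\le\kappa\le1/4$ on $[-r,r]$ by Lemma 2. By (4.4), the third term is at most $-\lambda^2/4+1/(8\pi)<0$. Thus (4.5) is negative. ∎

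**Theorem 1.** *PCS breaks the symmetry of the standard bivariate normal distribution. In particular, it is inconsistent for location and shape at every nonsingular bivariate normal distribution.*

*Proof.* By Lemmas 4 and 5, no minimizer of $I$ is round. Apply Lemma 1. ∎

## 5. Consistency of PCS at the normal in high dimension

In this section $p$ is large, and $C,c$ are positive constants that do not depend on $p$. We write $X\lesssim Y$ if $X\le C_\eta p^\eta Y$ for every $\eta>0$, uniformly over the measures, vectors and matrices involved. The Frobenius norm is $|A|$, and $\|\cdot\|_q$ is the $L^q$ norm of the length of a random quantity. Note that $p-1\le r^2\le p$ and $0\le1-\sigma^2\le C/\sqrt p$.

For $Q\in\mathcal Q$, put $\Delta=Q-Q_0$ and write
$$\int x\,dQ=\mu,\qquad\int xx'\,dQ=(\sigma^2+\tau)\,\mathrm{Id}+B,\qquad\operatorname{tr}B=0.$$
Now let $s(x)=(|x|^2-r^2)/\sqrt p$, and define $\delta\ge0$ by
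$$\delta^2=\sqrt p\,\tau=\int|s|\,d|\Delta|\le C.$$
This vanishes only when $Q=Q_0$. We will show that $I(Q)-I(Q_0)$ equals $\tau$ up to a small relative error.

**Lemma 6.** *Let $2<q\le4$. Suppose that on each central sphere of radius $\rho$, with its uniform probability, $f$ has $L^q$ norm at most $\epsilon(1+\rho^2/p)$. Then $\int|f|\,d|\Delta|\le C_q\epsilon\delta$. In particular,*
$$|\Delta|(\mathbb R^p)+|\mu|+|B|\le C\delta.\tag{5.1}$$

*Proof.* Let $a\le2$ be the spherical average of $d|\Delta|/dP$. Hölder's inequality on each sphere bounds the integral by
$$C\epsilon\int(1+|x|^2/p)\,a^{1-1/q}\,dP.$$
Under the measure $(1+|x|^2/p)^4P$, the density of $s$ is at most $C$. So the region $|s|\le\delta$ contributes at most $C\epsilon\delta$. By Hölder's inequality again, the rest contributes at most
$$C\epsilon\Big(\int a|s|\,dP\Big)^{1-1/q}\Big(\int_\delta^\infty s^{1-q}\,ds\Big)^{1/q}=C_q\epsilon\delta .$$
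For (5.1), take $f$ constant, linear, or a traceless quadratic form. ∎

Draw points $x_1,x_2,\dots$ independently from a member of $\mathcal Q$. After $i=p-j+1$ points, their affine hull has a normal space $V_j$ of dimension $j$. Let $\Pi_j$ be the projection onto $V_j$. Then $z_j=\Pi_jx_1$ is the point of the hull nearest to the origin.

**Lemma 7.** *For $j\le3$, any fixed $q\ge1$, any unit vector $a$ and any traceless symmetric $A$,*
$$\|\Pi_ja\|_q\lesssim p^{-1/2},\qquad\|z_j\|_q\lesssim p^{-1/2},\qquad\|\Pi_jA\Pi_j\|_2\lesssim|A|/p .$$

*Proof.* All three lengths decrease as points are added, so it suffices to treat $j=10$. Adding a point gives
$$\Pi_{j-1}=\Pi_j-\theta\theta',\qquad z_{j-1}=\Pi_{j-1}z_j,\qquad\text{where }\theta=\frac w{|w|},\quad w=\Pi_jx_{i+1}-z_j.$$

The length of $z_j$ is at most that of the centroid of the $i$ points, whose joint law is at most $2^pP^{\otimes i}$. Hence $|z_j|^2\le Cp/i$ for all $j$, outside an event of probability $e^{-p}$. We discard this event, and one more below, by setting all quantities to zero from the first step at which a required bound fails. Both events have probability smaller than any power of $p$, so their contributions are negligible.

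Let $\Sigma$ be the covariance of the sampling measure, and let $E_j$ denote expectation given the first $i$ points. The conditional law of $w$ is at most $2\mathcal N(-z_j,\Pi_j)$. For $j\ge10$, Gaussian moments and the Cauchy–Schwarz inequality give
$$E_j(\theta'D\theta)^2\le C(1+|z_j|^2)^2|D|^2/j^2\tag{5.2}$$
for traceless symmetric $D$ on $V_j$. If also $j\le p/2$, then $|z_j|\le C$ and $E_j(j/|w|^2-1)^2\le C/j$. For unit $y\in V_j$ we have $E_j(y'w)^2\ge y'\Sigma y$, and so
$$E_j(y'\theta)^2\ge\frac{y'\Sigma y}j-\frac C{j^{3/2}},\qquad E_j(y'\theta)^4\le\frac C{j^2}.\tag{5.3}$$
Suppose that $y'\Sigma y\ge\lambda$ for all such $y$. For a positive integer $q$ and a vector $a$ determined by the first $i$ points, (5.3) gives
$$E_j|\Pi_{j-1}a|^{2q}\le\big(1-q\lambda/j+C_qj^{-3/2}\big)|\Pi_ja|^{2q}.\tag{5.4}$$

We apply (5.4) twice. Fix a small $\eta>0$ and put $j_0=\lfloor p^{1-\eta}\rfloor$. Since $L\ge L_0$, we can always take $\lambda=L_0$. Iterating from $\lfloor p/2\rfloor$ to $j_0$ gives $E|\Pi_{j_0}a|^{2q}\le C_qp^{-q\eta L_0}$ for each fixed unit $a$.

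By (5.1), $\Sigma$ has at most $C/\eta^2$ eigenvalues below $1-\eta$. By Markov's inequality with $q$ large, their unit eigenvectors satisfy $\sum_l|\Pi_{j_0}a_l|^2\le\eta$, except on an event of probability smaller than any power of $p$. Discard that event. We may then take $\lambda=1-2\eta$ for all $j\le j_0$. Iterating from $j_0$ to $10$, for $a$ and for $z_{j_0}$, bounds the moments of order $2q$ by $C_qj_0^{-q(1-2\eta)}$. This proves the first two claims.

For the third, write $\Pi_jA\Pi_j=\alpha_j\Pi_j+D_j$ with $D_j$ traceless. Then $\alpha_p=0$ and
$$\alpha_{j-1}=\alpha_j-\frac{\theta'D_j\theta}{j-1},\qquad|D_{j-1}|^2\le|D_j|^2-2|D_j\theta|^2+(\theta'D_j\theta)^2.$$
For $10<j\le j_0$, (5.2) and (5.3) give
$$E_j|D_{j-1}|^2\le\big(1-2(1-2\eta)/j+Cj^{-3/2}\big)|D_j|^2.$$
Together with $|D_j|\le|A|$, this yields $\|D_j\|_2\le Cp^{3\eta}(j/p)|A|$ for all $j\ge10$. Finally, by (5.2),
$$\|\alpha_{10}\|_2\le Cp^{3\eta}|A|\sum_{j=11}^p\frac1{j(p-j+1)}\le Cp^{3\eta-1}|A|\log p .\qquad∎$$

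The next lemma shows that $\Delta$ is nearly invisible from such a hull. It is similar in spirit to the theorem of Klartag and Regev (2011) on sampling by uniformly random equators, although our subspaces are not uniform. Let $\Theta_j$ be the total variation norm of the image of $\Delta$ under the map that sends $x$ to the line spanned by $\Pi_jx-z_j$.

**Lemma 8.** *For $j\in\{2,3\}$, we have $\|\Theta_j\|_2\lesssim p^{-3/4}\delta$, whichever member of $\mathcal Q$ generates the hull.*

*Proof.* Drop the subscript $j$. By duality it suffices to bound $\int f\,d\Delta$ for
$$f(x)=E[W\zeta(\Pi x-z)].$$
Here $W\ge0$, $EW^2=1$, and $\zeta$ is a random function on $V$, bounded by one, with $\zeta(\lambda w)=\zeta(w)$ for $\lambda\ne0$. Since $\Delta$ has total mass zero, we may centre $\zeta$ under the standard normal law on $V$. Then $|\zeta|\le2$ and $|f|\le2$.

We claim that $f$ has $L^2$ norm $\lesssim p^{-3/4}$ on every sphere with $p/2\le\rho^2\le2p$. Interpolation and Lemma 6, with $q$ close to $2$, then give the required bound on this shell. Outside the shell, $|\Delta|$ has mass at most $C\min(\delta^2,e^{-cp})\le C\delta e^{-cp/2}$. So the claim proves the lemma.

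Let $y$ be uniform on the sphere of radius $\sqrt p$, and put $x=\rho y/\sqrt p$. Then $\zeta(\Pi x-z)=\zeta(\Pi y-a)$ with $a=\sqrt p\,z/\rho$. Take the Hermite expansion on $V$,
$$\zeta(w-a)=c_0+c_1'w+(w'Mw-\operatorname{tr}M)+\xi(w),$$
where $\xi$ is orthogonal, under the normal law, to all polynomials of degree at most two. The Gaussian mean of $\zeta(\cdot-a)$ is an even function of $a$ that vanishes at zero and has bounded derivatives. Hence $c_0$, $c_1$ and $M$ are bounded, and
$$|c_0|\le C|z|^2,\qquad|c_1|\le C|z|,\qquad|\xi(w)|\le C(1+|w|^2).$$

By Lemma 7, for unit $d$ and traceless symmetric $A$,
$$|EWc_0|\lesssim\frac1p,\qquad|EWc_1'd|\le C\,E\big[W|z||\Pi d|\big]\lesssim\frac1p,\qquad|EW\operatorname{tr}(MA)|\lesssim\frac{|A|}p.$$
On the sphere, the quadratic term involves only the traceless part of $E[WM]$. So the first three terms contribute $\lesssim1/p$ to the norm of $f$.

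The last term has squared norm $E[W\tilde WK]$. Here tildes mark an independent copy, and $K=E_y\,\xi(\Pi y)\tilde\xi(\tilde\Pi y)$. Let $\omega$ be the operator norm of $\Pi\tilde\Pi$. We show that
$$|K|\le C(\omega^3+\omega/p+p^{-2}).\tag{5.5}$$
We may assume $\omega\le1/2$. The projection of $y$ on $V+\tilde V$ has density proportional to $(1-|w|^2/p)_+^{(p-2j-2)/2}$. This equals the standard normal density times $1+R(|w|^2)/p$, for a fixed quadratic $R$, up to an error whose absolute integral against $1+|w|^4$ is $O(p^{-2})$.

Choose bases of $V$ and $\tilde V$ in which the cross-covariance is diagonal. Mehler's formula then bounds the normal term by $C\omega^3$, because $\xi$ and $\tilde\xi$ have no Hermite terms of degree below three (see Arcones, 1994, Lemma 1).

The term with $R$ integrates $\xi\tilde\xi$ against a Gaussian density times a polynomial, both smooth in the cross-covariance. It vanishes when $V\perp\tilde V$, because a monomial of degree at most four has degree at most two in one of the two groups of variables. So it is $O(\omega/p)$, and (5.5) follows.

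Given either copy, Lemma 7 applied to a basis of its subspace bounds the conditional mean of $\omega^q$ by $\lesssim p^{-q/2}$. Since $2W\tilde W\le W^2+\tilde W^2$, we obtain $E[W\tilde W|K|]\lesssim p^{-3/2}$. This proves the claim. ∎

**Theorem 2.** *At the standard normal distribution, uniformly over $Q\in\mathcal Q$,*
$$|I(Q)-I(Q_0)-\tau|\lesssim p^{-1/4}\tau.\tag{5.6}$$
*Consequently there is a $p_0$ such that, for each $p\ge p_0$, the only minimizer of $I$ is $Q_0$, and $(T_n,S_n)\to(0,\sigma^2\mathrm{Id})$ almost surely.*

*Proof.* Put $N=\sigma^2+t^2$, $Y=(u'Bu-2t\mu'u)/N$ and $g=\log(N/L)-\log(\sigma^2/L_0)$. Then
$$I(Q)-I(Q_0)=E_Q\log(1+\tau/N+Y)+(E_Qg-E_0g).\tag{5.7}$$
We interpolate with $Q_\nu=Q_0+\nu\Delta\in\mathcal Q$, for $0\le\nu\le1$. Given $p-j+1$ of its points, the hyperplane satisfies $u\in V_j$ and $|t|\le|z_j|$. It depends on each remaining point $x$ only through the line spanned by $\Pi_jx-z_j$.

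Consider the first term of (5.7). The argument of the logarithm is $N_Q/N\ge L/N\ge L_0$. So this term equals
$$\tau E_Q(1/N)+E_QY+O(\tau^2+E_QY^2).$$
Lemma 7 and (5.1) give $E_Q(1/N)=1+O(p^{-1/2})$ and $E_QY^2\lesssim\delta^2/p^2$. By rotation invariance, $E_0Y=0$. Differentiating the product measure and using Lemmas 7 and 8,
$$\Big|\frac d{d\nu}E_{Q_\nu}Y\Big|\le Cp\,E\big[(|\Pi_2B\Pi_2|+|z_2||\Pi_2\mu|)\,\Theta_2\big]\lesssim p^{-3/4}\delta^2=p^{-1/4}\tau .$$
The first term of (5.7) is thus within the stated error of $\tau$.

For the second term, put $\chi(\nu)=E_{Q_\nu}g$ and $g^*=\sup_{|t|\le|z_3|}|g(t)|$. By Lemma 2, $g$ is uniformly bounded and $|g(t)|\le C(t^2/\sqrt p+t^4)$. By Lemma 7, for each $\eta>0$ we have $g^*\le p^{-3/2+\eta}$ outside an event of probability $O(p^{-10})$. On that event we use $\Theta_3\le C\delta$. Lemma 8 now gives
$$|\chi''(\nu)|\le p^2E[g^*\Theta_3^2]\lesssim\delta^2/p=p^{-1/2}\tau .$$

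Finally, $\chi'(0)=p\int G(|x|)\,d\Delta$, where $G(|x|)$ is the mean of $g$ over hyperplanes through $x$ and $p-1$ points from $Q_0$. To compute $G(\rho)$ we may take $x$ uniform on the sphere of radius $\rho$. Its projection on $V_2$ has a radially decreasing density, and changing $\rho$ only rescales it. The laws for radii $\rho$ and $r$ therefore differ in total variation norm by at most $2|\rho^2-r^2|/r^2$. Hence
$$|G(\rho)-G(r)|\le C\,E[g^*]\,|\rho^2-r^2|/p,$$
and $|\chi'(0)|\lesssim p^{-1/2}\tau$. This proves (5.6). Since $\tau>0$ for $Q\ne Q_0$, Lemma 1 gives the rest. ∎

## 6. Inconsistency of PCS in every dimension

We now fix $p\ge2$ and allow constants to depend on it. Let $U$ be uniform on the unit ball, and let $\alpha=1-\eta$ with $\eta$ small. Let $\mathcal Q_\alpha$ be the set of probability measures $Q\le U/\alpha$, and define $L_\alpha$ and $I_\alpha$ by (2.2) with this set. Put
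$$v_Q=\frac1p\int|x|^2\,dQ,\qquad J(Q)=E_Q\log\frac{v_Q+t^2}{L_\alpha(t)}.$$

**Lemma 9.** *For small $\eta>0$, there is a $Q_1\in\mathcal Q_\alpha$ with $I_\alpha(Q_1)<\min(\log2,\ \inf_{\mathcal Q_\alpha}J)$.*

*Proof.* Let $Q_0$ now be uniform on the central ball of radius $r=\alpha^{1/p}$. Every member of $\mathcal Q_\alpha$ is within $O(\eta)$ of $U$ in total variation. So both $I_\alpha$ and $g=\log((v_{Q_0}+t^2)/L_\alpha)$ are uniformly $O(\eta)$.

Put $\Delta=Q-Q_0$ and $\tau=v_Q-v_{Q_0}=p^{-1}\int\big||x|^2-r^2\big|\,d|\Delta|$. Expanding the product measure gives
$$J(Q)-I_\alpha(Q_0)\ge c\tau+p\int G(|x|)\,d\Delta-C\eta^3.$$
Here $G(|x|)$ is the mean of $g$ over hyperplanes through $x$ and a tuple $X$ of $p-1$ points from $U$.

For $x\ne0$, the offset $t(x,X)$ has a density, because its square is a nonconstant rational function of $X$. Also $t(\lambda x,X)=\lambda t(x,X/\lambda)$. Dilations act continuously on densities in $L^1$, so the law of the offset is continuous in $|x|$ in total variation. For every $\epsilon>0$, therefore,
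$$|G(\rho)-G(r)|\le\eta\big(\epsilon+C_\epsilon|\rho^2-r^2|\big).$$
Thus $|\int G\,d\Delta|\le C\epsilon\eta^2+C_\epsilon\eta\tau$, and $\inf J\ge I_\alpha(Q_0)-o(\eta^2)$.

Let $Q_1\in\mathcal Q_\alpha$ be the translate of $Q_0$ by a vector $\mu$ of length $1-r\sim\eta/p$. Translation leaves the numerator of the criterion unchanged. Under $Q_0$, the normal $u$ is uniform and independent of $t$. By the Blaschke–Petkantschin formula, $t$ has density $k_r\propto(r^2-t^2)_+^{(p^2-1)/2}$, which has an integrable second derivative. Hence
$$\begin{aligned}I_\alpha(Q_0)-I_\alpha(Q_1)&=\int\log L_\alpha(t)\,\big[E_uk_r(t-u'\mu)-k_r(t)\big]\,dt\\&=\frac{|\mu|^2}{2p}\Big(\int\log\big(\tfrac1{p+2}+t^2\big)k_1''(t)\,dt+o(1)\Big).\end{aligned}$$
Integration by parts shows that the last integral is positive, since $tk_1'(t)\le0$. So the gain is at least $c\eta^2$. ∎

**Theorem 3.** *For every $p\ge2$, PCS breaks the symmetry of some spherical distribution on $\mathbb R^p$ that has all moments and a smooth density strictly decreasing in $|x|$.*

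*Proof.* Fix $\alpha>1/2$ and $Q_1$ as in Lemma 9. The distributions
$$P_m=\frac1{2\alpha}\,U*\mathcal N(0,m^{-2}\mathrm{Id})+\Big(1-\frac1{2\alpha}\Big)\mathcal N(0,m^2\mathrm{Id})$$
have the stated regularity. Let $L^{(m)}$ and $I^{(m)}$ be defined by (2.2) at $P_m$.

If $Q\in\mathcal Q_\alpha$, then $Q*\mathcal N(0,m^{-2}\mathrm{Id})\in\mathcal Q(P_m)$. Conversely, $2P_m\to U/\alpha$ vaguely, so a tight sequence of members of $\mathcal Q(P_m)$ has its limit points in $\mathcal Q_\alpha$. The same two facts for one-dimensional marginals give $L^{(m)}\to L_\alpha$. The convergence is locally uniform because $\sqrt{L^{(m)}}$ is 1-Lipschitz. Moreover, $c\le L^{(m)}(t)\le2+t^2$, where the lower bound holds because the marginal densities are uniformly bounded. Smoothing $Q_1$ and using dominated convergence gives
$$\limsup_m\ \min I^{(m)}\le I_\alpha(Q_1).\tag{6.1}$$

Suppose that for infinitely many $m$ there is a round minimizer $Q^{(m)}$, with variance $v_m$. If $v_m\ge2$, then (3.1) and Jensen's inequality give $I^{(m)}(Q^{(m)})\ge\log(2v_m/(v_m+2))$. Since $I_\alpha(Q_1)<\log2$, the $v_m$ are bounded.

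Along a subsequence, then, $Q^{(m)}\to Q\in\mathcal Q_\alpha$ weakly and $\liminf v_m\ge v_Q$. The integrand of $I^{(m)}$ is nonnegative, so Fatou's lemma gives
$$\liminf I^{(m)}(Q^{(m)})\ge J(Q)>I_\alpha(Q_1).$$
This contradicts (6.1). For large $m$ no minimizer is round, and Lemma 1 applies. ∎

Two questions remain open. The proof of Theorem 2 gives no numerical value for $p_0$, so the normal model is undecided for $3\le p<p_0$. Also, Theorems 1 and 3 concern location and shape jointly. The deformation in Lemma 5 suggests that it is the shape that fails at the bivariate normal, but we have not identified the minimizers.

## Appendix 1: Proof of Lemma 2

Let $Z$ be standard normal. Then $L(t)$ is the mean of the lower half of the distribution of $Y=(Z-t)^2$, which equals $\max_a\{a-2E(a-Y)_+\}$.

(a) The logarithm of the ratio of the density of $Y$ to that of $cZ^2$ is
$$\tfrac12(\log c-t^2)-\tfrac12(1-1/c)\,y+\log\cosh(t\sqrt y),$$
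which is concave in $y$. For $c=e^{t^2}$ it vanishes at zero, so the difference of the densities has sign pattern $+,-$. Then $Y$ is stochastically smaller than $cZ^2$, and $L(t)\le e^{t^2}L_0$.

For $c=1+t^2$ the means agree, so the pattern is $-,+,-$. This implies that $Y$ is smaller than $cZ^2$ in convex order (Karlin and Novikoff, 1963). Hence $L(t)\ge(1+t^2)L_0$.

(b) The partial fraction expansion
$$\frac1{\sinh^2y}=\frac1{y^2}+2\sum_{j\ge1}\frac{y^2-j^2\pi^2}{(y^2+j^2\pi^2)^2}\ge\frac1{y^2}-\frac13$$
gives $\tanh y\le y(1+2y^2/3)^{-1/2}$ for $y\ge0$. Integrating, $\log\cosh y\le\frac32\big((1+2y^2/3)^{1/2}-1\big)$. Therefore
$$\max_y\{\log\cosh(ty)-y^2/2\}\le d:=\tfrac34(t^2-1)_+^2/t^2.$$
The density of $|Z-t|$ is thus at most $D=2\varphi(t)e^d$, and its $a$-quantile is at least $a/D$. It follows that $L(t)\ge1/(12D^2)=\frac\pi{24}e^{t^2-2d}$. Finally, $\log(24L_0/\pi)<0.087$.

(c) Use the half $\{tZ>0\}$ in the minimum defining $L$. ∎

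## Appendix 2: Proof of (4.1)–(4.3)

Put $y=t^2$ and $f(y)=\log(1+y/v)-y$, so that $g_v=f+\kappa$. The function $f$ is concave. Its maximum is $f^*=v-1-\log v\le0.489$, attained at $y=1-v$.

For $y\le1$, Lemma 2(b) gives $g_v\le f^*+0.087$. For $1\le y\le r^2$, the tangent at $y=1$ and Lemma 2(b) give
$$f\le f^*-0.039-0.234(y-1),\qquad\kappa\le0.087+0.418(y-1).$$
So $g_v\le f^*+0.12$ on $[-r,r]$, which proves (4.1).

If $t_2^2\le1-v$, the difference in (4.2) is at most $0.087$. Otherwise it is at most
$$f^*+0.12-f(r^2)=w-1-\log w+0.12,\qquad w=v+r^2\le1.837,$$
and this is below $0.35$.

For (4.3) it suffices to take $v=0.45$, since $g_v$ decreases in $v$. We have $f(0)=0$ and $f(r^2)>0$, so $g_v\ge0$ on $[-r,r]$. For $t\ge r$, by Lemma 2(c) and $e^x\ge1+x$, it is enough that
$$L_0(1+t^2/0.45)\big(1+0.2(t^2-r^2)\big)\ge1-2\sqrt{2/\pi}\,t+t^2 .$$
The difference of the two sides is at least $0.063t^4-0.743t^2+1.595t-0.9$. This polynomial exceeds $0.06$ at $t=r$, and its derivative exceeds $0.2$ on $[0,\infty)$. ∎

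## References

Arcones, M.A. (1994). Limit theorems for nonlinear functionals of a stationary Gaussian sequence of vectors. *Ann. Probab.* 22, 2242–2274.

Butler, R.W., Davies, P.L., Jhun, M. (1993). Asymptotics for the minimum covariance determinant estimator. *Ann. Statist.* 21, 1385–1400.

Cator, E.A., Lopuhaä, H.P. (2012). Central limit theorem and influence function for the MCD estimators at general multivariate distributions. *Bernoulli* 18, 520–551.

Davies, P.L. (1987). Asymptotic behaviour of S-estimates of multivariate location parameters and dispersion matrices. *Ann. Statist.* 15, 1269–1292.

Hawkins, D.M., Olive, D.J. (2002). Inconsistency of resampling algorithms for high-breakdown regression estimators and a new algorithm. *J. Amer. Statist. Assoc.* 97, 136–159.

Karlin, S., Novikoff, A. (1963). Generalized convex inequalities. *Pacific J. Math.* 13, 1251–1279.

Klartag, B., Regev, O. (2011). Quantum one-way communication can be exponentially stronger than classical communication. *Proc. 43rd ACM STOC*, 31–40.

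Nguyen, H.H., Vu, V.H. (2016). Normal vector of a random hyperplane. arXiv:1604.04897.

Schmitt, E., Öllerer, V., Vakili, K. (2014). The finite sample breakdown point of PCS. arXiv:1402.2986.

Schneider, R., Weil, W. (2008). *Stochastic and Integral Geometry*. Springer.

Vakili, K., Schmitt, E. (2014). Finding multivariate outliers with FastPCS. *Comput. Statist. Data Anal.* 69, 54–66.
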